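# CONTINUOUS-TIME SEARCH PROBLEMS WITH NO OPTIMAL PLAN

Claude

*Autonomous unpublished manuscript*

Consider a target moving in Euclidean $n$-space and a searcher who spreads infinitely divisible effort at a prescribed bounded rate, with an exponential detection function. Stone (1979) characterized the optimal plans for nearly any model of target motion. We show that in continuous time there can be no existence theorem of comparable scope. Fix a sweep width such as $W(y)=1+\epsilon e^{-|y|^2}$, with any $\epsilon>0$. Suppose the target follows one of finitely many tracks, none of which pauses, displaced by a position error with bounded density. Then Stone's conditions have no solution, whatever the horizon and effort rate. With an independent normal position error, the same holds for a dense $G_\delta$ set of track distributions.

We also find the cost of bounding the effort density by $B$. With a normal position error and a sweep width having two bounded derivatives, the loss of detection probability is $O(B^{-2/n})$, and this order is attained for every $n$. For a compactly supported target carried by a known smooth current, with constant sweep width and effort rate, the sharp order is $B^{-2}$. If that current is analytic, an optimal plan exists if and only if its divergence depends on time alone.

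**1. Introduction.** This paper asks whether the known optimality conditions for a moving target can be satisfied, and what is lost when they cannot. Hellman (1972) and Saretsalo (1973) found necessary conditions for diffusions and Markov processes, and Stone (1977) treated generalized conditionally deterministic motion. Theorem 1′ of Stone (1979) contains these results and asks little of the motion beyond measurability. Stromquist and Stone (1981) extended the conditions to other functionals. The subject is surveyed by Stone, Royset and Washburn (2016).

The conditions require the marginal return on effort to be constant, at each instant, over the region being searched. We show that for large classes of motion this requirement is overdetermined: it cannot hold on any set of positive space-time volume. Plans that approach the best detection probability must then crowd their effort onto sets of vanishing volume. This happens with smooth data and bounded target densities. In particular, an arbitrarily small variation in sweep width produces it in every model made of finitely many moving tracks and a normal position error.

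The closest earlier existence result known to us is that of Stone and Richardson (1974). They constructed optimal plans for conditionally deterministic motion whose Jacobian factors into a function of time and a function of initial position. We prove that for drift in an analytic current their hypothesis is also necessary. Stone (1977) allows an upper bound $B$ on effort density. We know of no earlier determination of the order of the loss this bound causes.

Several of our tools come from elsewhere. The elimination in lemma 1 adapts to curved tracks and sets of positive measure the differencing method used for the Darmois–Skitovich equation (see Kagan, Linnik and Rao (1973)). The drifting target is related to optimal transport from $n$ dimensions to one, where concentration on level sets is known (Chiappori, McCann and Pass (2017)). Density bounds in transport were studied by Korman and McCann (2015). In §5 we use block averaging and the quadratic growth of a duality gap, as Carlier, Pegon and Tamanini (2023) do for regularized transport; see also Eckstein and Nutz (2024). Those papers prescribe the marginals, whereas here the exposure of each target position is itself optimized.

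In §2 we state the problem. In §3 we give a limiting form of Stone's conditions (theorem 1) and use it to prove nonexistence for finitely many tracks (theorem 2) and for generic track distributions (theorem 3). §4 finds the worst-case cost of a density bound (theorem 4). §5 treats the special case of a drifting target (theorem 5).

**2. Problem statement.** Let $Y=\mathbb R^n$, and write $|A|$ for the Lebesgue measure of a set $A$. The following assumptions hold throughout.

- The target's motion $\{X_t;\,0\le t\le T\}$ is jointly measurable, and $X_t$ has a density $p_t$ that is bounded uniformly in $t$.
- The sweep width $W$ is continuous on $Y$ and lies between two positive constants.
- The effort rate $m$ is a positive, bounded Borel function on $[0,T]$.

A *plan* is a Borel function $\psi\ge0$ on $Y\times[0,T]$ with $\int_Y\psi(y,t)\,dy=m(t)$ for a.e. $t$. Let $\Psi(m)$ be the set of plans. The exposure of the target and the probabilities of failure and detection are

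$$Z_\psi=\int_0^T W(X_t)\psi(X_t,t)\,dt,\qquad Q[\psi]=E[e^{-Z_\psi}],\qquad P_T[\psi]=1-Q[\psi].$$

Define

$$P^*=\sup_{\psi\in\Psi(m)}P_T[\psi],\qquad P^*_B=\sup_{\psi\in\Psi(m),\ \psi\le B}P_T[\psi].$$

A plan is *optimal* if it attains $P^*$. A sequence of plans $\psi_i$ is *maximizing* if $P_T[\psi_i]\to P^*$. We call the problem *singular* if every maximizing sequence satisfies

$$\iint\min(\psi_i,B)\,dy\,dt\to0\quad\text{for every }B>0. \tag{2.1}$$

A singular problem has no optimal plan, since a constant sequence violates (2.1).

*Relation to Stone's formulation.* Stone admits only plans with $\int_0^T\operatorname{ess\,sup}_y\psi\,dt<\infty$. Let $E_{yt}$ denote expectation given $X_t=y$. For $W\equiv1$ and exponential detection, his theorem 1′ says that such a plan is best in its class if and only if, for some $\lambda\ge0$,

$$p_t(y)E_{yt}[e^{-Z_\psi}]\le\lambda(t)\ \text{ a.e., with equality a.e. on }\{\psi>0\}. \tag{2.2}$$

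Truncating a plan at level $B$ and spreading the excess over a unit cube shows that $P_B^*\to P^*$. Hence a plan that is best in Stone's class is optimal in our sense.

A variable $W$ also falls within his theorem. Put

$$\Phi(y)=\Big(\int_0^{y_1}\frac{ds}{W(s,y_2,\dots,y_n)},\,y_2,\dots,y_n\Big).$$

The relation $\tilde\psi(\Phi(y),t)=W(y)\psi(y,t)$ matches plans for $X_t$ with plans for $\Phi(X_t)$ at unit sweep width, and it preserves effort and exposure. Thus each nonexistence result below gives an instance of theorem 1′ in which (2.2) has no solution.

The letters $c$ and $C$ denote positive constants that may change from line to line.

**3. Nonexistence of optimal plans.** We first show that the exposures along a maximizing sequence converge, even when the plans do not. The argument is standard convex analysis.

*Limiting conditions.* Let $R(w)=e^{-w}-1+w\ge0$.

THEOREM 1. *There is an integrable random variable $Z^*\ge0$ such that $Z_{\psi_i}\to Z^*$ in probability for every maximizing sequence. Set*

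$$D(y,t)=W(y)p_t(y)E_{yt}[e^{-Z^*}],\qquad \lambda(t)=\operatorname*{ess\,sup}_{y}D(y,t).$$

*Then $\lambda$ is bounded and a.e. positive, and every plan satisfies*

$$P^*-P_T[\psi]=\iint(\lambda-D)\psi\,dy\,dt+E\big[e^{-Z^*}R(Z_\psi-Z^*)\big]. \tag{3.1}$$

PROOF. For any two plans,

$$E\big[(e^{-Z_\psi/2}-e^{-Z_{\psi'}/2})^2\big]=Q[\psi]+Q[\psi']-2Q[(\psi+\psi')/2].$$

So $e^{-Z_{\psi_i}/2}$ is Cauchy in $L^2$ along any maximizing sequence. Interlacing two sequences shows that the limit, which we write as $e^{-Z^*/2}$, does not depend on the sequence. Since $EZ_\psi$ is bounded over $\Psi(m)$, Fatou's lemma gives $EZ^*<\infty$. The stated convergence follows, and $Ee^{-Z^*}=1-P^*$.

Choose a bounded Borel version of $D$, so that $E[e^{-Z^*}Z_\psi]=\iint D\psi$ for all Borel $\psi\ge0$. For a.e. $t$ we have $\int (D/W)\,dy=Ee^{-Z^*}>0$, and hence $\lambda(t)>0$.

Let $\psi$ be a plan and $0<\theta<1$. Passing to the limit in $Q[(1-\theta)\psi_i+\theta\psi]\ge1-P^*$ gives

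$$E\exp\big(-(1-\theta)Z^*-\theta Z_\psi\big)\ge Ee^{-Z^*}.$$

The difference quotients at $\theta=0$ are dominated by $|Z_\psi-Z^*|$. Differentiating there gives $\iint D\psi\le E[e^{-Z^*}Z^*]$. Take $\psi(\cdot,t)$ proportional to $e^{-|y|^2}$ on $\{D>\lambda-\epsilon\}$ and zero elsewhere, and let $\epsilon\to0$. This proves the first inequality below, and the second is Fatou's lemma:

$$\int_0^T\lambda m\,dt\le E[e^{-Z^*}Z^*]\le\liminf_i E[e^{-Z^*}Z_{\psi_i}]\le\int_0^T\lambda m\,dt.$$

Therefore $E[e^{-Z^*}(Z^*-Z_\psi)]=\iint(\lambda-D)\psi$ for every plan. Taking expectations in

$$e^{-Z_\psi}-e^{-Z^*}=e^{-Z^*}\big[(Z^*-Z_\psi)+R(Z_\psi-Z^*)\big]$$

gives (3.1). ∎

COROLLARY. *An optimal plan vanishes a.e. off $\Gamma=\{(y,t):D(y,t)=\lambda(t)\}$. If $|\Gamma|=0$, the problem is singular.*

PROOF. The first assertion is immediate from (3.1). For the second, fix $\alpha>0$. For $\epsilon\le\alpha/2$, let $A_\epsilon=\{\lambda\ge\alpha,\ \lambda-D\le\epsilon\}$. On this set the integrable function $D$ is at least $\alpha/2$. So $|A_\epsilon|$ is finite, and it tends to $0$ with $\epsilon$. By (3.1),

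$$\iint\min(\psi_i,B)\le\int_{\{\lambda<\alpha\}}m\,dt+B|A_\epsilon|+\frac{P^*-P_T[\psi_i]}{\epsilon}.$$

Let $i\to\infty$, then $\epsilon\to0$, then $\alpha\to0$. ∎

*Finitely many tracks.* A *track* is a Borel map $\gamma:[0,T]\to Y$. It *does not pause* if $|\{t:\gamma(t)=a\}|=0$ for every $a\in Y$. We use the following condition on the sweep width.

(A) $W$ is real analytic and not constant, and $W-w_0$ is integrable for some constant $w_0>0$.

For example, $W(y)=1+\epsilon e^{-|y|^2}$ satisfies (A) for every $\epsilon>0$.

THEOREM 2. *Suppose $W$ satisfies* (A). *Let $X_t=\xi+\gamma_\nu(t)$, where $\gamma_1,\dots,\gamma_k$ are tracks that do not pause, $\nu$ is a random index, and $\xi$ is a random vector with bounded density, possibly dependent on $\nu$. Then the problem is singular.*

The proof rests on a functional equation in which the unknown functions have no regularity.

LEMMA 1. *Let $G=1/W$, where $W$ satisfies* (A). *Let $\gamma_1,\dots,\gamma_k$ be tracks that do not pause, let $q_1,\dots,q_k:Y\to\mathbb R$ be Borel, and let $\lambda:[0,T]\to(0,\infty)$ be Borel. Then*

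$$\sum_{j=1}^k q_j\big(y-\gamma_j(t)\big)=\lambda(t)G(y) \tag{3.2}$$

*holds only on a null set of $(y,t)$.*

PROOF. We use induction on $k$, the case $k=0$ being trivial. Let $H_t$ be the set of $y$ for which (3.2) holds at time $t$. Suppose that $I=\{t:|H_t|>0\}$ has positive measure.

If $\gamma_j-\gamma_l$ were constant on a subset of $I$ of positive measure, for some $j\ne l$, we could merge two terms of (3.2) at those times. This would contradict the induction hypothesis. Put $\gamma_0\equiv0$. Since no track pauses, we conclude that

$$|\{t\in I:\gamma_j(t)-\gamma_l(t)=a\}|=0\quad\text{for }a\in Y,\ 0\le j<l\le k. \tag{3.3}$$

Next we localize. Let $\epsilon=2^{-n-1}/(k+1)!$. By Lebesgue's density theorem, for each $t\in I$ there is a ball $U$ with rational center and radius such that $|U\setminus H_t|<\epsilon|U|$. One such ball, of radius $r$ say, serves for all $t$ in a set $I_0\subset I$ of positive measure. Shrink $I_0$, keeping its measure positive, so that each $\gamma_j$ stays within $r/(2k)$ of a constant on $I_0$. Absorbing that constant into $q_j$, we may assume $|\gamma_j|\le r/(2k)$ on $I_0$. This does not affect (3.3).

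For $t_0,\dots,t_k\in I_0$ and a permutation $\sigma$ of $\{0,\dots,k\}$, define

$$a_\sigma=\sum_{j=1}^k\gamma_j(t_{\sigma(j)})=\sum_{i=0}^k\gamma_{\sigma^{-1}(i)}(t_i).$$

Given $\sigma\ne\tau$, choose $i$ with $\sigma^{-1}(i)\ne\tau^{-1}(i)$. With the other times fixed, (3.3) shows that $a_\sigma=a_\tau$ only for a null set of $t_i$. By Fubini's theorem we can fix the times so that all the $a_\sigma$ are distinct.

Let $U'$ be the ball concentric with $U$ of radius $r/2$. Since $|a_\sigma|\le r/2$, we have $U'-a_\sigma\subset U$. Hence

$$y-a_\sigma\in H_{t_{\sigma(0)}}\quad\text{for every }\sigma$$

holds for all $y\in U'$ outside a set of measure at most $(k+1)!\,\epsilon|U|=|U'|/2$.

For such a $y$, write (3.2) at the point $(y-a_\sigma,\,t_{\sigma(0)})$, multiply by $\operatorname{sgn}\sigma$, and sum over $\sigma$. The argument of $q_j$ is

$$y-\sum_{l\ne 0,j}\gamma_l(t_{\sigma(l)})-\gamma_j(t_{\sigma(j)})-\gamma_j(t_{\sigma(0)}).$$

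Exchanging $\sigma(0)$ and $\sigma(j)$ leaves this point unchanged and reverses $\operatorname{sgn}\sigma$. So all the terms containing $q_j$ cancel, for every $j$, and we are left with

$$\sum_\sigma b_\sigma G(y-a_\sigma)=0,\qquad b_\sigma=(\operatorname{sgn}\sigma)\,\lambda(t_{\sigma(0)})\ne0. \tag{3.4}$$

Equation (3.4) holds on a set of positive measure, hence everywhere by analyticity. The function $g=G-1/w_0$ is integrable. Thus $\sum b_\sigma g(y-a_\sigma)$ is an integrable constant and must vanish. Taking Fourier transforms gives

$$\hat g(\omega)\sum_\sigma b_\sigma e^{-i\omega\cdot a_\sigma}=0.$$

The $a_\sigma$ are distinct, so the sum is nonzero for a.e. $\omega$. Therefore $g=0$ and $W$ is constant, contrary to (A). ∎

*Proof of theorem 2.* Each $Z_\psi$ is a Borel function of $(\nu,\xi)$. Hence $Z^*=z_\nu(\xi)$ a.s. for some Borel functions $z_j\ge 0$. Let $p^j$ be the density of the measure $\Pr\{\nu=j,\ \xi\in\cdot\,\}$, and put $q_j=p^je^{-z_j}$. Then

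$$D(y,t)=W(y)\sum_j q_j(y-\gamma_j(t))\quad\text{a.e.}$$

Lemma 1 gives $|\Gamma|=0$, and the corollary applies. ∎

Neither (A) nor the condition on pauses can simply be omitted. A stationary target has an optimal plan (Stone (1975)), and when $W$ is constant a target on a single track is stationary in a moving frame.

The exponential form of the detection function, on the other hand, is not what causes the failure. For any detection function $b$ with bounded, positive derivative, Stone's conditions require (3.2) on $\{\psi>0\}$, with $q_j$ equal to $p^j$ times $b'$ of the exposure on track $j$. By lemma 1 they again have no solution.

*Normal position error.* We now let

$$X_t=\xi+\gamma(t), \tag{3.5}$$

where $\gamma$ is a random continuous track with law $\pi$, and $\xi$ is independent of $\gamma$ with standard normal density $\varphi$.

Fix a smooth, even probability density $\rho$ supported in the unit ball, and put $\rho_r(y)=r^{-n}\rho(y/r)$. For a plan $\psi$, define the smoothed plan $\psi^r(\cdot,t)=\rho_r*\psi(\cdot,t)$.

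LEMMA 2. *In the model* (3.5), *suppose $W$ is $C^2$ with bounded first and second derivatives. Then $P_T[\psi^r]\ge P_T[\psi]-Cr^2$ for all plans and all $r>0$, where $C$ depends only on $n$ and $W$.*

PROOF. Let $\psi_a(y,t)=\psi(y-a,t)$. A change of variable gives

$$Q[\psi_a]=\iint\varphi(x+a)e^{-z(a,x,\gamma)}\,dx\,\pi(d\gamma),$$

where

$$z(a,x,\gamma)=\int_0^TW(x+a+\gamma(t))\,\psi(x+\gamma(t),t)\,dt.$$

For fixed $(x,\gamma)$, either $z$ is infinite for all $a$, or its first and second derivatives in $a$ are bounded by $Cz$. Since $(z+z^2)e^{-z}$ is bounded, the first and second derivatives of $e^{-z}$ in $a$ are bounded by $C$. Also $\varphi$ and its first and second derivatives are integrable. Therefore

$$Q[\psi_a]+Q[\psi_{-a}]-2Q[\psi]\le C|a|^2.$$

By Jensen's inequality and the evenness of $\rho$,

$$Q[\psi^r]\le\int Q[\psi_a]\rho_r(a)\,da\le Q[\psi]+Cr^2.\qquad∎$$

*Generic track distributions.* Let $K$ be a nonempty closed subset of $C([0,T],Y)$ in which the tracks that do not pause are dense. For example, $K$ may consist of all continuous tracks, all tracks of speed at most $s>0$, or all straight tracks $\gamma(t)=tv$ with $|v|=s$. Let $\Pi(K)$ be the space of probability laws on $K$ with the topology of weak convergence. The bounded-Lipschitz metric induces this topology and is complete (Dudley (2002, chapter 11)).

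THEOREM 3. *Fix $T$ and $m$. Suppose $W$ satisfies* (A) *and has bounded first and second derivatives. Then the laws $\pi$ for which the model* (3.5) *is singular form a dense $G_\delta$ subset of $\Pi(K)$.*

PROOF. For positive integers $N$, let

$$\Psi_N=\Big\{\psi\in\Psi(m):\iint\min(\psi,N)\ge1/N\Big\}.$$

We consider only $N$ large enough that $\Psi_N$ is nonempty. Let $P^{(N)}(\pi)$ be the supremum of $P_T$ over $\Psi_N$. By (2.1), the problem is singular if and only if $P^{(N)}(\pi)<P^*(\pi)$ for all these $N$.

We claim that $P^{(N)}$ is continuous in $\pi$. Since $\min(\cdot,N)$ is concave, $\psi\in\Psi_N$ implies $\psi^r\in\Psi_N$. Lemma 2 then gives

$$0\le P^{(N)}(\pi)-\sup_{\psi\in\Psi_N}P_T[\psi^r]\le Cr^2\quad\text{for all }\pi. \tag{3.6}$$

For fixed $r$, the functions $W\psi^r(\cdot,t)$ are Lipschitz in $y$, uniformly in $\psi$ and a.e. $t$. So the probability that $\psi^r$ detects the target, given $\gamma$, is a bounded Lipschitz function of $\gamma$, uniformly in $\psi$. The supremum in (3.6) is therefore Lipschitz in $\pi$ for the bounded-Lipschitz metric. Thus $P^{(N)}$ is a uniform limit of continuous functions. The same argument applies to $P^*$.

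It follows that the singular laws form a countable intersection of open sets. By theorem 2 they include every law carried by finitely many tracks that do not pause. Such laws are dense in $\Pi(K)$. ∎

Theorem 3 does not decide existence for an individual law with infinitely many tracks, such as Brownian motion. It shows that, for these sweep widths, existence never holds throughout a neighborhood of a law.

**4. The cost of a bound on effort density.** When no optimal plan exists, it is natural to ask how closely plans of bounded density approach $P^*$. The upper bound below does not depend on the horizon or on the track distribution.

THEOREM 4. (a) *Under the hypotheses of lemma 2,*

$$P^*-P_B^*\le C\,(\sup m/B)^{2/n}\quad\text{for }B>0,$$

*where $C$ depends only on $n$ and $W$.*

(b) *For every $n$ and $T$ there is a model* (3.5) *with $W\equiv1$, constant $m$ and two continuous tracks for which $P^*-P^*_B\ge cB^{-2/n}$ for all $B\ge1$.*

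*Proof of the upper bound.* We have $\psi^r\le r^{-n}\sup\rho\,\sup m$. Choose $r$ so that the right side equals $B$, and apply lemma 2.

*Proof of the lower bound.* There is a continuous map $[0,1]\to[0,1]^n$ that carries Lebesgue measure to Lebesgue measure. For $n=1$ take the identity, and otherwise a Peano curve (see Milne (1980)). Let $g$ be a smooth, even probability density on $\mathbb R$ that is positive exactly when $|s|<1/(2\sqrt n)$. Apply the quantile function of $g$ to each coordinate of the curve and rescale time to $[0,T]$. We obtain a continuous track $\gamma$ with $|\gamma|\le\frac12$ such that, for constant $m$ and every bounded Borel $f$,

$$\int_0^Tm f(\gamma(t))\,dt=\int_Yf(x)z(x)\,dx,\qquad z(x)=mT\prod_{i=1}^n g(x_i). \tag{4.1}$$

Let the target take the tracks $\gamma$ and $-\gamma$ with equal probability, and put $q=\varphi e^{-z}$. Both $z$ and $q$ are even. By (4.1), the plan $m\rho_r(y)$ has exposure $(\rho_r*z)(\xi)$ on either track. Letting $r\to0$ gives $1-P^*\le\int q$.

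For any plan, convexity gives $e^{-Z_\psi}\ge e^{-z(\xi)}(1+z(\xi)-Z_\psi)$. Take expectations and use (4.1) with $f=q$. This yields

$$P^*-P_T[\psi]\ge Q[\psi]-\int q\ \ge\iint\Big[q(\gamma(t))-\tfrac12q(\gamma(t)+y)-\tfrac12q(\gamma(t)-y)\Big]\psi\,dy\,dt. \tag{4.2}$$

For $|a|\le\frac12$, the inequality $\cosh s\le e^{s^2/2}$ gives

$$\varphi(a)-\tfrac12\varphi(a+y)-\tfrac12\varphi(a-y)=\varphi(a)\big(1-e^{-|y|^2/2}\cosh(a\cdot y)\big)\ge\varphi(a)\big(1-e^{-3|y|^2/8}\big).$$

As $m\to0$, the function $q-\varphi$ and its second derivatives tend to zero uniformly. So we can fix $m>0$ small enough that the bracket in (4.2) is at least $c\min(|y|^2,1)$.

If $\psi\le B$, then at a.e. time at least half of the effort lies outside the ball of volume $m/(2B)$ centered at the origin. That ball has radius $cB^{-1/n}$, so (4.2) gives the result. ∎

For $n\ge2$ the tracks in (b) fill a cube. We do not know the best exponent in those dimensions when the tracks in (3.5) have bounded speed.

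**5. The special case of a drifting target.** In this section $W\equiv1$ and $m$ is constant. The target is carried by a known current $u(y,t)$, which is $C^2$ and is bounded together with its first and second derivatives. Thus $X_t=\eta_t(X_0)$, where $\eta_t$ is the flow of $u$. We assume that $X_0$ has a bounded density $p$ with compact support.

Write $\delta=\operatorname{div}u$. The Jacobian of $\eta_t$ is

$$J(x,t)=\exp\int_0^t\delta(\eta_s(x),s)\,ds.$$

Since $J(x,0)=1$, it factors in the sense of Stone and Richardson exactly when $\delta$ depends on $t$ alone.

THEOREM 5. *Under the assumptions of this section, the following hold.*

(a) *If $u(\cdot,t)$ is real analytic for each $t$, then an optimal plan exists if and only if $\delta$ depends on $t$ alone.*

(b) *Whether or not $u$ is analytic, $P^*-P_B^*\le CB^{-2}$ for $B\ge1$. If for some $t_0$ the gradient of $\delta(\cdot,t_0)$ has no zero on $\eta_{t_0}(\operatorname{supp}p)$, then also $P^*-P^*_B\ge cB^{-2}$ for $B\ge1$. The constants depend on $u$, $p$, $m$ and $T$.*

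*Proof of sufficiency in* (a). This is the construction of Stone and Richardson (1974). If $J=J(t)$, the exposure of any plan, as a function of the initial position $x$, has integral $M=\int_0^T m/J\,dt$. Among nonnegative functions $z$ with this integral, $\int pe^{-z}$ is minimized by Koopman's allocation $z_0=(\log(p/\kappa))^+$, where $\kappa$ is chosen so that $\int z_0=M$. The plan

$$\psi(\eta_t(x),t)=\frac{m\,z_0(x)}{M J(t)}$$

has exposure $z_0$, so it is optimal.

*An estimate for $\lambda-D$.* Write $Z^*=z(X_0)$, with $z=0$ where $p=0$, and put $q=pe^{-z}$. In theorem 1 we may take $D(\eta_t(x),t)=q(x)/J(x,t)$ for every $t$. The functions $t\mapsto q(x)/J(x,t)$ have first and second derivatives bounded by a constant $L$ independent of $x$. Hence their essential supremum $\lambda$ is Lipschitz, and $\lambda+Lt^2/2$ is convex. Also $\lambda$ is bounded away from zero. Define

$$f(x,t)=\lambda(t)-q(x)/J(x,t).$$

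This function is bounded. By considering rational $t$ and using continuity, we may discard a null set of $x$ and assume $f(x,t)\ge0$ for all $t$.

A convex function has a second-order expansion at almost every point. So for a.e. $t\in(0,T)$ there is a finite $A(t)$, independent of $x$, such that

$$0\le f(x,t+s)\le f(x,t)+s\,\partial_tf(x,t)+A(t)s^2\quad\text{whenever }t+s\in[0,T].$$

Since $|\partial_tf|\le2L$, we may enlarge $A(t)$ so that $s=-\partial_tf/(2A(t))$ is admissible for every $x$. That choice gives $(\partial_tf)^2\le4A(t)f$. Now

$$\partial_tf=\lambda'+(\lambda-f)\,\delta(\eta_t(x),t),$$

and $f$ and $\delta$ are bounded. It follows that for some measurable $a(t)>0$,

$$\lambda(t)-D(y,t)\ge a(t)\Big(\delta(y,t)+\frac{\lambda'(t)}{\lambda(t)}\Big)^2\quad\text{for a.e. }(y,t). \tag{5.1}$$

*Proof of necessity in* (a). If $\delta(\cdot,t)$ is nonconstant at one time, it is nonconstant throughout an interval of times. At those times its level sets are null, by analyticity. By (5.1) and the corollary, an optimal plan would vanish a.e. during that interval. This contradicts $m>0$.

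*Proof of the lower bound in* (b). Let $S_t=\eta_t(\operatorname{supp}p)$. For $t$ in a small interval containing $t_0$, the sets $S_t$ are covered by finitely many fixed cubes, in each of which one spatial partial derivative of $\delta$ is bounded away from zero. Hence, for those $t$,

$$|\{y\in S_t:|\delta(y,t)-\beta|\le s\}|\le C_0s\quad\text{for all }\beta\in\mathbb R,\ s>0.$$

Take $\beta=-\lambda'(t)/\lambda(t)$ and $s=m/(2C_0B)$. A plan with $\psi\le B$ puts at least $m/2$ of its effort outside this set. There $\lambda-D\ge\min(\lambda(t),a(t)s^2)$, by (5.1) and because $D=0$ off $S_t$. Integrating over the interval and using (3.1) gives the bound.

*Proof of the upper bound in* (b). Take a maximizing sequence and put

$$e_i(x,t)=\psi_i(\eta_t(x),t)J(x,t),\qquad Z_i(x)=\int_0^T\frac{e_i(x,t)}{J(x,t)}\,dt.$$

Then $\int e_i\,dx=m$ for a.e. $t$. By (3.1),

$$\iint fe_i\,dx\,dt\to0,\qquad\int q\,R(Z_i-z)\,dx\to0. \tag{5.2}$$

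We first show that $z$ is bounded and that $Z_i\to z$ in $L^1(Y)$. Let $c_0=\frac12\inf\lambda J>0$ and $F=\{q\ge c_0\}$, a set of finite measure. Off $F$ we have $f\ge\lambda/2$. So $\int_{Y\setminus F}Z_i\to0$, and $z=0$ a.e. there. On $F$ we have $z\le\log(\sup p/c_0)$. For each $\epsilon>0$ there is $C_\epsilon$ with $|w|\le\epsilon+C_\epsilon R(w)$ for all $w$, so (5.2) gives $\int_F|Z_i-z|\to0$.

Divide $[0,T]$ into equal intervals $I$ of length $h$, and let a bar denote averaging in time over each interval. Constants below do not depend on $h$. Since $\log J$ is bounded and uniformly Lipschitz in $t$,

$$\bar e_i\le \frac{CZ_i}{h},\qquad\Big|\int_0^T\frac{\bar e_i}{J}\,dt-Z_i\Big|\le ChZ_i.$$

By the first inequality and the Dunford–Pettis theorem, a subsequence of $\bar e_i$ converges weakly in $L^1$ to some $e\ge0$. The formula $\psi(\eta_t(x),t)=e(x,t)/J(x,t)$ defines a plan. Both inequalities pass to the limit, and $z$ is bounded, so

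$$\psi\le C/h,\qquad|Z_\psi-Z^*|\le Ch.$$

The second term of (3.1) is therefore at most $Ch^2$. The first term equals $\iint fe=\lim\iint\bar fe_i$, the limit being taken along the subsequence.

Let $V_I$ be the supremum over $x$ of the essential oscillation of $\partial_tf(x,\cdot)$ on the union of $I$ and its neighbors. Since $\lambda'$ has bounded variation and $|\partial_t^2(q/J)|\le L$, we have $\sum_IV_I\le C$.

Fix $0<\theta\le h$, and let $s,t\in I$ with $\theta\le t\le T-\theta$. If $s>t$, then comparing slopes and using $f\ge0$ gives

$$\frac{f(x,s)-f(x,t)}{s-t}\le\frac{f(x,t)-f(x,t-\theta)}{\theta}+V_I\le\frac{f(x,t)}\theta+V_I.$$

If $s<t$, use $t+\theta$ in the same way. In both cases $f(x,s)\le(1+h/\theta)f(x,t)+hV_I$. Average over $s\in I$ and integrate against $e_i$. Allowing for the times within $\theta$ of $0$ or $T$, we get

$$\iint\bar fe_i\le\Big(1+\frac h\theta\Big)\iint fe_i+mh^2\sum_IV_I+2\theta m\sup f.$$

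Let $i\to\infty$ and then $\theta\to0$. By (5.2), $\iint fe\le Ch^2$.

We have found a plan with $\psi\le C/h$ and $P^*-P_T[\psi]\le Ch^2$. Taking $h$ of order $1/B$ proves the bound for large $B$. Enlarging $C$ extends it to all $B\ge1$. ∎

As an example, take $u(y)=(\epsilon\sin y_1,0,\dots,0)$ with $\epsilon>0$. However weak this current is, no bounded, compactly supported prior admits an optimal plan. If the prior is supported in the strip $0<y_1<\pi$, the loss from a density bound has exact order $B^{-2}$. Inequality (5.1) shows where nearly optimal effort must go: at time $t$ it gathers on the surface $\operatorname{div}u=-\lambda'(t)/\lambda(t)$, so the search takes the form of a barrier.
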